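\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mw}{{\rm mw}}
\newcommand{\CK}{{\mathcal K}}
\newcommand{\CF}{{\mathcal F}}
\newcommand{\CT}{{\mathcal T}}
\newcommand{\kin}{\kappa_{\rm in}}
\newcommand{\kout}{\kappa_{\rm out}}
\newcommand{\Gin}{\Gamma_{\rm in}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Node Kayles: A Better Running Time for Modular-Width\\ and a Tight Conditional Lower Bound for Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Node Kayles, two players take turns adding a vertex to an independent set of a graph, and the player who makes the set maximal wins.
Kobayashi showed that the winner on an $n$-vertex graph $G$ can be found in $1.6031^{\mw(G)}n^{O(1)}$ time and in $3^{\tau(G)}n^{O(1)}$ time, where $\mw(G)$ is the modular-width and $\tau(G)$ is the vertex cover number.
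We improve the first bound to $1.55^{\mw(G)}n^{O(1)}$.
In particular, the problem can be solved in $1.55^n n^{O(1)}$ time on every graph, which improves the $O(1.6031^n)$ bound of Bodlaender, Kratsch, and Timmer.
We also prove that the base $3$ in the second bound cannot be lowered unless the Strong Exponential Time Hypothesis fails.
\end{abstract}

%=====================================================
\section{Introduction}

{\em Node Kayles} is played by two players on an undirected graph.
A move consists of choosing a vertex and deleting it along with its neighbors, and the player who empties the graph wins.
Schaefer \cite{Sch78} proved that it is PSPACE-complete to decide whether the first player can force a win.
We call this decision problem {\sc Node Kayles}.

The known algorithms for this problem rely on the Sprague--Grundy theory, which lets one evaluate the components of a position separately.
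Bodlaender and Kratsch \cite{BK02} obtained in this way a polynomial-time algorithm for graphs of bounded asteroidal number.
Bodlaender, Kratsch, and Timmer \cite{BKT15} gave the name {\em K-sets} to the vertex sets of the components that can arise during play.
By bounding their number, they solved the problem in $O(1.6031^n)$ time on graphs with $n$ vertices and in $3^{n/3}n^{O(1)}$ time on trees.
Hanaka et al.\ \cite{HKOY24} later reduced the time for trees to $2^{n/2}n^{O(1)}$; see \cite{HKLOY26} for a continuation of that work.

Kobayashi \cite{Kob20} studied structural parameterizations of the problem.
He showed that the algorithm of \cite{BKT15} runs in $1.6031^{\mw(G)}n^{O(1)}$ time and in $3^{\tau(G)}n^{O(1)}$ time, where $\mw(G)$ is the modular-width and $\tau(G)$ is the vertex cover number of the input graph $G$.
He also observed that a graph can have $\Omega(3^{\tau(G)})$ K-sets.
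This shows that the second analysis is tight, but it leaves room for a different and faster algorithm.
We are not aware of any later improvement of these two bounds, or of the $O(1.6031^n)$ bound for general graphs.

In this paper, we improve the first of the two bounds and show that the second is conditionally optimal.
We prove that every graph has at most $3n \cdot 1.55^{\mw(G)}$ K-sets, so that {\sc Node Kayles} can be solved in $1.55^{\mw(G)}n^{O(1)}$ time (Theorem~\ref{thm:mw}).
The main step is a bound of $n \cdot 1.55^n$ for arbitrary graphs (Theorem~\ref{thm:general}).
We then prove that, under the Strong Exponential Time Hypothesis (SETH), no algorithm solves {\sc Node Kayles} in $(3-\varepsilon)^{\tau(G)}n^{O(1)}$ time for any $\varepsilon>0$ (Theorem~\ref{thm:seth}).

Our upper bounds are a new analysis of the algorithm of \cite{BKT15}.
As in that paper, we count K-sets by branching with a weighted measure, in the style of measure and conquer \cite{FGK09}.
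Our weights depend on degrees, and we gain further by following paths of degree-two vertices and by discarding vertices whose status is already determined.
The passage from general graphs to modular-width uses a lemma of Kobayashi \cite{Kob20}, which in turn was inspired by Fomin et al.\ \cite{FLMT18}.
The lower bound borrows two general ideas.
One is to make every unintended move lose, as Schaefer \cite{Sch78} did.
The other is to encode groups of Boolean variables by objects with three states, as Lokshtanov, Marx, and Saurabh \cite{LMS18} did.
The difficulty here is to enforce a linear number of moves while adding only a sublinear number of vertices to the vertex cover.

%=====================================================
\section{Preliminaries}

Graphs are finite, simple, and undirected.
For a graph $G=(V,E)$, we write $N(v)$ and $N[v]$ for the open and closed neighborhoods of a vertex $v$.
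For $X \subseteq V$, we let $N[X]=\bigcup_{v\in X}N[v]$, and $G[X]$ is the subgraph induced by $X$.
A subscript indicates the graph when necessary.

\subsection{K-Sets}

\begin{definition}[\cite{BKT15}]
A non-empty set $W\subseteq V$ is a {\em K-set} of $G$ if $G[W]$ is connected and $W=V\setminus N[X]$ for some independent set $X$.
The number of K-sets of $G$ is denoted by $\kappa(G)$.
\end{definition}

The Sprague--Grundy value of a position is determined by the values of its components, and each component is induced by a K-set.
Storing one value per K-set gives the following result.

\begin{lemma}[\cite{BKT15}]\label{lem:dp}
{\sc Node Kayles} on an $n$-vertex graph $G$ can be solved in $\kappa(G)n^{O(1)}$ time.
\end{lemma}

\subsection{The Strong Exponential Time Hypothesis}

SETH \cite{IP01} asserts that for every $\delta>0$ there is an integer $q$ such that $q$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\delta)\nu})$ time.
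It is used only in Section~\ref{sec:vc}.

%=====================================================
\section{Rooted Graphs and K-Sets}\label{sec:general}

In this section, we bound the number of K-sets of an arbitrary graph.
For the induction, we need to count a larger family of sets.

\begin{definition}
A {\em rooted graph} is a pair $\Gamma=(G,R)$ with $G=(V,E)$ and $R\subseteq V$.
The vertices of $R$ are {\em roots}, and the other vertices are {\em free}.
Let $\CK(\Gamma)$ be the family of all (possibly empty) sets $W\subseteq V$ such that
\begin{itemize}
\item every component of $G[W]$ contains a root, and
\item $W=V\setminus N[X]$ for some independent set $X$ of free vertices, called a {\em witness} of $W$.
\end{itemize}
We write $\kappa(\Gamma)=|\CK(\Gamma)|$.
\end{definition}

Let $d(v)$ be the number of free neighbors of a vertex $v$.
The word ``degree'' will always refer to the total number of neighbors.
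We write $\Gamma-S$ for the result of deleting the vertices of $S$, and $\Gamma+S$ for the result of turning them into roots.
The {\em size} of $\Gamma$ is $|V|+|V\setminus R|$.
Deleting a vertex, or turning a free vertex into a root, decreases the size.

Set $\lambda=1.55$ and
\[
\rho_0=1,\quad \rho_1=1.291,\quad \rho_2=1.33,\quad \rho_3=1.385,\quad \rho_4=1.42,\quad \rho_5=1.47,\quad \rho_d=1.49\ \ (d\ge 6).
\]
A free vertex has weight $\lambda$, and a root $r$ has weight $\rho_{d(r)}$.
Let $\mu(\Gamma)$ be the product of the weights of all vertices.
All weights are at least $1$, and neither of the two operations above increases the weight of any vertex.
Our goal is to prove $\kappa(\Gamma)\le\mu(\Gamma)$.
We call $\Gamma$ {\em inductive} if this inequality holds for all rooted graphs of smaller size.
If $\Gamma$ is inductive, then so is every rooted graph of smaller size.

\subsection{Branching Rules}

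Fix a root $r$ of $\Gamma$.
We write $D=d(r)$ and $\mu_0=\mu(\Gamma-r)$, so that $\mu(\Gamma)=\rho_D\mu_0$.
Let $\kin(\Gamma)$ and $\kout(\Gamma)$ be the numbers of sets in $\CK(\Gamma)$ that contain $r$ and that avoid $r$, respectively.
Let $\Gin=(\Gamma+N(r))-r$.

Let $W\in\CK(\Gamma)$ have witness $X$.
If $r\notin W$, then $X$ is also a witness of $W$ in $\Gamma-r$.
If $r\in W$, then $X$ avoids $N[r]$, and every component of $G[W\setminus\{r\}]$ contains a root or a neighbor of $r$.
Hence
\begin{equation}\label{eq:root}
\kout(\Gamma)\le\kappa(\Gamma-r),\qquad \kin(\Gamma)\le\kappa(\Gin),\qquad
\mu(\Gin)\le\mu_0\prod_{v\in N(r)\setminus R}\frac{\rho_{d(v)}}{\lambda},
\end{equation}
where the last inequality is immediate from the definition of $\mu$.

Next, let $v$ be a free neighbor of $r$.
If $v\in X$, then $W\in\CK(\Gamma-N[v])$, and otherwise $W\in\CK(\Gamma+v)$.
Hence
\begin{equation}\label{eq:free}
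\kappa(\Gamma)\le\kappa(\Gamma-N[v])+\kappa(\Gamma+v),\qquad
\kout(\Gamma)\le\kappa(\Gamma-N[v])+\kout(\Gamma+v).
\end{equation}
If $\Gamma$ is inductive, the first inequality gives
\begin{equation}\label{eq:g}
\kappa(\Gamma)\le g(d(v),D)\,\mu_0,\qquad\text{where}\quad g(d,D)=\lambda^{-d-1}+\frac{\rho_d\,\rho_{D-1}}{\lambda}.
\end{equation}

We also use the constants
\[
\alpha=\frac{\rho_2}{\lambda}=0.85806\ldots,\qquad
\theta=\frac1{\lambda(\lambda-1)}=1.17302\ldots,\qquad
\sigma_0=1,\qquad \sigma_m=\alpha\sigma_{m-1}+\lambda^{-3}.
\]
Every $\sigma_m$ is at least $1$, and
\begin{equation}\label{eq:sigma}
\sigma_1=1.12660\ldots,\qquad \sigma_2=1.23523\ldots,\qquad \sigma_3=1.32844\ldots,\qquad \sigma_4=1.40843\ldots.
\end{equation}
Table~\ref{tab:g} shows that, for $D\ge1$,
\begin{align}
g(d,D)&\le\sigma_1\rho_D && \text{if } d\le1,\label{eq:low}\\
g(d,D)&\le\rho_D && \text{if } d\ge4,\text{ or if } d=3 \text{ and } D\le6.\label{eq:high}
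\end{align}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
$D$ & $1$ & $2$ & $3$ & $4$ & $5$ & $6$ & $\ge7$\\ \hline
$g(0,D)$ & 1.291 & 1.479 & 1.504 & 1.539 & 1.562 & 1.594 & 1.607\\
$g(1,D)$ & 1.250 & 1.492 & 1.524 & 1.570 & 1.599 & 1.641 & 1.658\\
$\sigma_1\rho_D$ & 1.454 & 1.498 & 1.560 & 1.599 & 1.656 & 1.678 & 1.678\\ \hline
$g(3,D)$ & 1.067 & 1.327 & 1.362 & 1.411 & 1.443 & 1.487 & not used\\
$g(4,D)$ & 1.028 & 1.295 & 1.331 & 1.381 & 1.413 & 1.459 & 1.477\\
$g(5,D)$ & 1.021 & 1.297 & 1.334 & 1.386 & 1.419 & 1.467 & 1.486\\
$g(6,D)$ & 1.008 & 1.288 & 1.326 & 1.378 & 1.412 & 1.460 & 1.479\\
$\rho_D$ & 1.291 & 1.330 & 1.385 & 1.420 & 1.470 & 1.490 & 1.490
\end{tabular}
\caption{The values of $g$ are rounded up, and those of $\sigma_1\rho_D$ are rounded down. For $d\ge6$, we have $g(d,D)\le g(6,D)$.}\label{tab:g}
\end{table}

\subsection{Neighbors of Small Degree}

A free neighbor $v$ of $r$ is {\em thin} if $N(v)=\{r,u\}$ for some free vertex $u$.
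A {\em pendant path at $r$} is a component of $G-r$ that is a path $v_1,\ldots,v_t$ of free vertices, with $t\ge1$, in which $v_1$ and no other vertex is adjacent to $r$.

The first lemma treats roots without thin neighbors.
It bounds $\mu(\Gin)$ rather than $\kin(\Gamma)$, and we will need this stronger form later.

\begin{lemma}\label{lem:nothin}
Let $\Gamma$ be inductive.
Suppose that every free neighbor $v$ of $r$ has degree at least two, satisfies $d(v)\le2$, and is not thin.
Then
\[
\kappa(\Gamma)\le\mu(\Gin)+\kout(\Gamma)\le\sigma_D\mu_0.
\]
\end{lemma}

\begin{proof}
The first inequality follows from (\ref{eq:root}).
We prove the second by induction on $D$.
If $D=0$, then $\Gin=\Gamma-r$ and $\kout(\Gamma)=0$.

Let $D\ge1$, let $v$ be a free neighbor of $r$, and let $d=d(v)$.
Turning $v$ into a root changes no degree and creates no thin neighbor, so the assumptions hold for $\Gamma+v$.
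Since $(\Gamma+v)_{\rm in}=\Gin$, the induction hypothesis and (\ref{eq:free}) give
\begin{equation}\label{eq:step}
\mu(\Gin)+\kout(\Gamma)\le\mu(\Gamma-N[v])+\sigma_{D-1}\,\mu((\Gamma+v)-r).
\end{equation}
If $d=2$, the right-hand side is at most $(\lambda^{-3}+\alpha\sigma_{D-1})\mu_0=\sigma_D\mu_0$.

Suppose that $d\le1$.
As $v$ has degree at least two and is not thin, it is adjacent to a root $r'\ne r$.
Let $D'=d(r')\ge1$ and $a=\rho_d\rho_{D'-1}/(\lambda\rho_{D'})$, and note that $a\le\alpha$.
Taking the weight of $r'$ into account, we have
\[
\mu(\Gamma-N[v])\le\frac{\lambda^{-d-1}}{\rho_{D'}}\,\mu_0,\qquad \mu((\Gamma+v)-r)\le a\mu_0.
\]
By (\ref{eq:low}), the right-hand side of (\ref{eq:step}) is therefore at most
\[
\Bigl(\frac{g(d,D')}{\rho_{D'}}+(\sigma_{D-1}-1)a\Bigr)\mu_0
\le\bigl(\sigma_1+(\sigma_{D-1}-1)\alpha\bigr)\mu_0=\sigma_D\mu_0.\qedhere
\]
\end{proof}

A root with a single pendant vertex forces $\rho_1\ge2/\lambda$.
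The next lemma shows that a smaller factor suffices when there is no pendant path.

\begin{lemma}\label{lem:one}
Let $\Gamma$ be inductive.
If $D=1$ and there is no pendant path at $r$, then $\kappa(\Gamma)\le\theta\mu_0$.
\end{lemma}

\begin{proof}
We use induction on the size of $\Gamma$.
Let $v$ be the free neighbor of $r$.
Its degree is at least two, since otherwise it would form a pendant path.
If $d(v)\ge3$, then (\ref{eq:g}) and Table~\ref{tab:g} give $\kappa(\Gamma)\le1.067\mu_0$.
If $d(v)\le2$ and $v$ is not thin, then Lemma~\ref{lem:nothin} gives $\kappa(\Gamma)\le\sigma_1\mu_0$.
Both factors are less than $\theta$.

Suppose that $v$ is thin.
In $\Gamma+v$, the root $v$ has exactly one free neighbor.
There is no pendant path at $v$, because adding $v$ to it would give a pendant path at $r$ in $\Gamma$.
By induction, $\kappa(\Gamma+v)\le\theta\mu(\Gamma-v)=\theta\mu_0/\lambda$.
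Thus (\ref{eq:free}) gives $\kappa(\Gamma)\le(\lambda^{-2}+\theta/\lambda)\mu_0=\theta\mu_0$.
\end{proof}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:main}
Every rooted graph $\Gamma$ satisfies $\kappa(\Gamma)\le\mu(\Gamma)$.
\end{lemma}

\begin{proof}
By induction on the size, we may assume that $\Gamma$ is inductive.
If there is no root, then $\CK(\Gamma)=\{\emptyset\}$ and we are done.
Otherwise, fix any root $r$.
We have to show that $\kappa(\Gamma)\le\rho_D\mu_0$.
In each case below, we assume that no earlier case applies.

\medskip\noindent
{\em Case 1: there is a pendant path $P=\{v_1,\ldots,v_t\}$ at $r$.}
Let $W\in\CK(\Gamma)$ have witness $X$.
If $r\notin W$, then $W$ avoids $P$, and $W\in\CK(\Gamma-r-P)$ with witness $X\setminus P$.
If $r\in W$, then $W\setminus(P\cup\{r\})\in\CK(\Gin-P)$ with the same witness, and $W\cap P$ is an initial segment of $P$.
This segment cannot have exactly $t-1$ vertices: if the only neighbor of $v_t$ is in $W$, then $X$ avoids $N[v_t]$, and so $v_t\in W$.
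This leaves $t$ possible segments.
Both $\Gamma-r-P$ and $\Gin-P$ have measure at most $\lambda^{-t}\mu_0$.
Since $\lambda>3/2$, we obtain
\[
\kappa(\Gamma)\le(t+1)\lambda^{-t}\mu_0\le(2/\lambda)\mu_0\le\rho_1\mu_0\le\rho_D\mu_0.
\]

\medskip\noindent
{\em Case 2: $r$ has a free neighbor $v$ with $d(v)\ge4$, or with $d(v)=3$ and $D\le6$.}
The claim follows from (\ref{eq:g}) and (\ref{eq:high}).

\medskip\noindent
{\em Case 3: $D\ge5$.}
We apply (\ref{eq:root}).
If $D\ge7$, every free neighbor $v$ of $r$ has $d(v)\le3$, and so $\kappa(\Gamma)\le(1+(\rho_3/\lambda)^7)\mu_0<1.455\mu_0$.
If $D\in\{5,6\}$, every such $v$ has $d(v)\le2$, and so $\kappa(\Gamma)\le(1+\alpha^5)\mu_0<1.466\mu_0$.
Both factors are less than $\rho_5$.

\medskip
From now on, $D\le4$, and every free neighbor $v$ of $r$ has degree at least two and satisfies $d(v)\le2$.

\medskip\noindent
{\em Case 4: $r$ has no thin neighbor.}
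The claim follows from Lemma~\ref{lem:nothin}, since $\sigma_D\le\rho_D$ for $0\le D\le4$ by (\ref{eq:sigma}).

\medskip\noindent
{\em Case 5: $r$ has a thin neighbor $v$ whose other neighbor $u$ is adjacent to $r$.}
Here $D\ge2$ and $d=d(u)\in\{1,2\}$.
A witness contains $v$, contains $u$, or contains neither.
Hence
\begin{align*}
\kappa(\Gamma)&\le\kappa(\Gamma-N[v])+\kappa(\Gamma-N[u])+\kappa(\Gamma+\{u,v\})\\
&\le\bigl(\lambda^{-2}+\lambda^{-d-1}+\lambda^{-2}\rho_{d-1}\rho_{D-2}\bigr)\mu_0.
\end{align*}
For $D=2,3,4$ and either value of $d$, the factor is at most $1.249$, $1.379$, $1.400$, respectively.
In each case it is less than $\rho_D$.

\medskip\noindent
{\em Case 6: none of the above.}
Let $v_1,\ldots,v_j$ be the thin neighbors of $r$, where $j\ge1$, and let $m=D-j$.
Write $N(v_i)=\{r,u_i\}$.
The vertices $u_i$ are free and not adjacent to $r$, and they need not be distinct.
Let $\Gamma'=\Gamma-\{v_1,\ldots,v_j\}$, so that $\mu(\Gamma'-r)=\lambda^{-j}\mu_0$.
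The other $m$ free neighbors of $r$ have the same neighborhoods in $\Gamma'$ as in $\Gamma$.
By Lemma~\ref{lem:nothin} and (\ref{eq:root}),
\begin{equation}\label{eq:prime}
\mu(\Gin')+\kout(\Gamma')\le\sigma_m\lambda^{-j}\mu_0,\qquad \mu(\Gin')\le\alpha^m\lambda^{-j}\mu_0.
\end{equation}

We first count the sets that contain $r$.
In $\Gin$, each $v_i$ is a root with exactly one free neighbor, and hence $\mu(\Gin-v_1)=\rho_1^{j-1}\mu(\Gin')$.
A pendant path at $v_1$ in $\Gin$ would contain no neighbor of $r$, so together with $v_1$ it would be a pendant path at $r$ in $\Gamma$.
Therefore Lemma~\ref{lem:one} applies to $\Gin$ and its root $v_1$, and it gives
\begin{equation}\label{eq:in}
\kin(\Gamma)\le\kappa(\Gin)\le\theta\rho_1^{j-1}\mu(\Gin').
\end{equation}

Next, let $W\in\CK(\Gamma)$ avoid $r$, and fix a witness $X$ of $W$.
We observe that if $v_i\notin X$, then $v_i\in W$ if and only if $u_i\in W$.
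Indeed, if $u_i\in W$, then $X$ avoids $N[v_i]$.
Conversely, if $v_i\in W$, then $v_i$ can reach a root within $W$ only through $u_i$.
Thus such a vertex $v_i$ is either outside $W$ or a free leaf of $G[W]$.
If we delete it, every component still contains a root, and $W$ can be recovered from what remains.

If $X$ contains none of $v_1,\ldots,v_j$, then $W$ is determined by $W\setminus\{v_1,\ldots,v_j\}$, which is counted by $\kout(\Gamma')$.
Otherwise, let $i$ be the least index with $v_i\in X$.
Then $W$ is determined by $i$ and the set
\[
W\setminus\{v_1,\ldots,v_{i-1}\}\in\CK(\Gamma-\{r,v_1,\ldots,v_i,u_i\}),
\]
whose witness is $X\setminus\{v_i\}$.
This rooted graph has measure at most $\lambda^{-i-1}\mu_0$.
Hence
\begin{equation}\label{eq:out}
\kout(\Gamma)\le\kout(\Gamma')+\sum_{i=1}^j\lambda^{-i-1}\mu_0=\kout(\Gamma')+\theta(1-\lambda^{-j})\mu_0.
\end{equation}

We add (\ref{eq:in}) and (\ref{eq:out}) and apply (\ref{eq:prime}), noting that $\theta\rho_1^{j-1}\ge1$.
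This yields
\[
\kappa(\Gamma)\le\Bigl(\theta+\lambda^{-j}\bigl(\sigma_m-\theta+(\theta\rho_1^{j-1}-1)\alpha^m\bigr)\Bigr)\mu_0.
\]
The values of this factor, rounded up, are as follows.
\begin{center}
\begin{tabular}{c|cccc|c}
 & $j=1$ & $j=2$ & $j=3$ & $j=4$ & $\rho_D$\\ \hline
$D=1$ & 1.174 & & & & 1.291\\
$D=2$ & 1.239 & 1.316 & & & 1.330\\
$D=3$ & 1.296 & 1.338 & 1.384 & & 1.385\\
$D=4$ & 1.344 & 1.357 & 1.381 & 1.408 & 1.420
\end{tabular}
\end{center}
Each of them is at most $\rho_D$, which finishes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
Every graph $G$ with $n$ vertices satisfies $\kappa(G)\le n\cdot1.55^n$.
Consequently, {\sc Node Kayles} can be solved in $1.55^n n^{O(1)}$ time.
\end{theorem}

\begin{proof}
Every K-set that contains a vertex $v$ belongs to $\CK(G,\{v\})$.
By Lemma~\ref{lem:main}, this family has at most $\lambda^n$ members.
Summing over $v$ gives the bound, and Lemma~\ref{lem:dp} gives the running time.
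\end{proof}

%=====================================================
\section{Modular-Width and K-Sets}\label{sec:mw}

A {\em module} of $G=(V,E)$ is a set $M\subseteq V$ such that each vertex outside $M$ is adjacent to all of $M$ or to none of $M$.
We use the definition of modular-width from \cite{Kob20}.

\begin{definition}
For $k\ge1$, a graph has {\em modular-width at most $k$} if it has a single vertex, or if its vertex set can be partitioned into at least two and at most $k$ non-empty modules, each inducing a graph of modular-width at most $k$.
The least such $k$ is $\mw(G)$.
\end{definition}

Allowing disjoint unions and joins at no cost, as some authors do, changes the width by at most two and so does not affect our running time.

Let $V_1,\ldots,V_p$ be a partition of $V$ into modules.
Between two of these modules, either all edges are present or none is.
The {\em quotient graph} $H$ has vertex set $\{1,\ldots,p\}$, with $i$ and $j$ adjacent when the edges between $V_i$ and $V_j$ are present.
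The following lemma is due to Kobayashi, and we include a short proof for completeness.

\begin{lemma}[\cite{Kob20}]\label{lem:module}
$\kappa(G)\le\kappa(H)+\sum_{i=1}^p\kappa(G[V_i])$.
\end{lemma}

\begin{proof}
Let $W=V\setminus N[X]$ be a K-set, where $X$ is independent.
Suppose first that $W\subseteq V_i$ for some $i$.
No vertex of $X\setminus V_i$ has a neighbor in $V_i$, since it would be adjacent to all of $W$.
Hence $W=V_i\setminus N[X\cap V_i]$ is a K-set of $G[V_i]$.

Suppose now that $W$ meets at least two modules.
Let $W_H$ and $X_H$ be the sets of indices of the modules that meet $W$ and $X$, respectively.
Then $H[W_H]$ is connected, $X_H$ is independent, and no edge of $H$ joins a vertex of $W_H$ to a vertex of $X_H$.
Every $i\in W_H$ has a neighbor in $W_H$, and hence $i\notin X_H$.
Thus $W_H$ is disjoint from $N_H[X_H]$.
Conversely, if $i\notin N_H[X_H]$, then $V_i\subseteq W$.
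It follows that $W_H=V(H)\setminus N_H[X_H]$ is a K-set of $H$, and that it determines $W=\bigcup_{i\in W_H}V_i$.
\end{proof}

\begin{theorem}\label{thm:mw}
Every graph $G$ with $n$ vertices satisfies $\kappa(G)\le3n\cdot1.55^{\mw(G)}$.
Consequently, {\sc Node Kayles} can be solved in $1.55^{\mw(G)}n^{O(1)}$ time.
\end{theorem}

\begin{proof}
We show by induction on $n$ that $\kappa(G)\le n+(2n-2)\lambda^k$ whenever $\mw(G)\le k$.
This holds for $n=1$.
For $n\ge2$, partition $V$ into modules $V_1,\ldots,V_p$ with $2\le p\le k$ and $\mw(G[V_i])\le k$.
By Theorem~\ref{thm:general}, the quotient graph has at most $p\lambda^k$ K-sets.
Lemma~\ref{lem:module} then gives
\[
\kappa(G)\le p\lambda^k+n+(2n-2p)\lambda^k\le n+(2n-2)\lambda^k.
\]
The running time follows from Lemma~\ref{lem:dp}.
\end{proof}

%=====================================================
\section{Vertex Cover Number and SETH}\label{sec:vc}

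In this section, we show that the $3^{\tau(G)}n^{O(1)}$ bound of \cite{Kob20} admits no similar improvement under SETH.

\begin{theorem}\label{thm:seth}
Unless SETH fails, there is no $\varepsilon>0$ such that {\sc Node Kayles} can be solved in $(3-\varepsilon)^{\tau(G)}n^{O(1)}$ time.
\end{theorem}

We call the first player Alice and the second player Bob.
A vertex is {\em available} if it is neither chosen nor adjacent to a chosen vertex.
A vertex of the cover can thus be chosen, available, or neither, and we use these three states to store a truth assignment.
We first describe the encoding, then a game with restricted moves, and finally a graph that enforces the restrictions.

\subsection{Blocks}

Alice has to write a pattern of chosen vertices although she makes only every other move.
We arrange that each of her moves dictates Bob's reply.

Let $w$ be a positive multiple of three.
A {\em block} is a set of $b=2w^2$ {\em cells}, arranged in a left and a right $w\times w$ array.
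Let $h=b/3$, which is even.
For even $t\le h$, let $\CF_t$ consist of the sets $S$ of $t$ cells such that
\begin{itemize}
\item[F1] each row of each array has at most $w/3$ cells of $S$;
\item[F2] a row of the right array meets $S$ only if all earlier rows of that array have exactly $w/3$ cells of $S$; and
\item[F3] for every $j$, the $j$th columns of the two arrays have the same number of cells of $S$.
\end{itemize}
For odd $t<h$, let $\CF_t$ consist of the sets obtained from members of $\CF_{t+1}$ by deleting one cell of the right array.

\begin{lemma}\label{lem:block}
The following statements hold.
\begin{itemize}
\item[(a)] For odd $t$, each member of $\CF_t$ is contained in exactly one member of $\CF_{t+1}$.
\item[(b)] For each $S\in\CF_h$, there is a chain $\emptyset=S_0\subset S_1\subset\cdots\subset S_h=S$ with $S_t\in\CF_t$.
\item[(c)] Two distinct members of $\CF_h$ share at most $h-2$ cells.
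\item[(d)] $|\CF_h|\cdot2^{b-h}\ge3^b/(w+1)^{3w}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Existence holds by definition.
By F3, the added cell lies in the right array and its column is determined.
Its row is also determined, because F1--F3 fix the row counts of the right array in a member of $\CF_{t+1}$.

(b) Starting from $S$, repeatedly delete a cell in the last occupied row of the right array and then a cell in the same column of the left array.

(c) A member of $\CF_h$ has exactly $w/3$ cells in every row of each array.
Exchanging a single cell must therefore take place within one row of one array, and this violates F3.

(d) There are $a=\binom{w}{w/3}^w$ ways to pick $w/3$ cells in each row of one array.
They fall into at most $(w+1)^w$ classes according to their column counts.
By the Cauchy--Schwarz inequality, $|\CF_h|\ge a^2/(w+1)^w$.
The largest term in the binomial expansion of $(1+2)^w$ is $\binom{w}{w/3}2^{2w/3}$, so this term is at least $3^w/(w+1)$.
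Raising it to the power $2w$ gives $a^22^{b-h}\ge3^b/(w+1)^{2w}$.
\end{proof}

Let $p=\lfloor\log_2|\CF_h|\rfloor$.
Fix a surjection $\CF_h\to\{0,1\}^p$ and an order on the cells.
Suppose that a {\em pattern} $S\in\CF_h$ has been chosen in a block and that some of the other cells have been {\em erased}.
The block then stores $p$ {\em pattern variables}, whose values are given by the image of $S$, and $b-h$ {\em cell variables}.
The $j$th cell variable corresponds to the $j$th cell outside $S$, and it is true if and only if that cell is not erased.
Every assignment to these $p+b-h$ variables can be stored in this way.

\subsection{A Scripted Game}

Fix positive integers $k$ and $q$, and let $\varphi$ be a $q$-CNF formula on $\nu$ variables.
By removing duplicates and then repeating literals and clauses, we may assume that $\varphi$ has $2^\ell$ clauses with exactly $q$ literals each, where $\ell=O(\log\nu)$.
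Let $w$ be the least positive multiple of three with
\[
k\bigl(b\log_23-3w\log_2(w+1)-1\bigr)\ge\nu.
\]
Then
\begin{equation}\label{eq:size}
kb\log_23=\nu+o(\nu).
\end{equation}
Take $k$ disjoint blocks $B_1,\ldots,B_k$.
By Lemma~\ref{lem:block}(d), we can identify the variables of $\varphi$ with distinct variables stored in these blocks.
We also take a set of control elements
\[
K=\{y,y'\}\cup\{u_i,u_i':1\le i\le k\}\cup\{e_j,e_j^0,e_j^1:1\le j\le\ell\}\cup\{f_0,f_1,\ldots,f_q\},
\]
and let $Y_i=B_i\cup K$ and $U=Y_1\cup\cdots\cup Y_k$.

In the {\em scripted game}, the players alternate through stages $1,\ldots,k$ and a final stage.
\begin{itemize}
\item {\em Stage $i$.}
For $t=1,\ldots,h$, the player to move chooses a cell of $B_i$ so that the chosen cells of $B_i$ form a member of $\CF_t$.
Alice moves for odd $t$ and Bob for even $t$.
Then Alice, in a single move, erases any set of unchosen cells of $B_i$, possibly the empty set.
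Then Bob chooses $u_i$.

\item {\em Final stage.}
For $j=1,\ldots,\ell$, Alice chooses $e_j$ and Bob chooses $e_j^0$ or $e_j^1$.
Bob's choices name a clause.
Alice then chooses some $f_s$ with $1\le s\le q$, which selects the $s$th literal of this clause.
\begin{itemize}
\item If the literal is on a pattern variable, she may select it only if it is true, and the script ends.
\item If it is a negative literal on a cell variable with cell $c$, then Bob chooses $c$, and the script ends.
\item If it is a positive literal on a cell variable with cell $c$, then Bob chooses $f_0$, Alice chooses $c$, and the script ends.
\end{itemize}
\end{itemize}
An erased cell cannot be chosen.
A player who is to move and has no scripted move loses.
The elements $y$, $y'$, and $u_i'$ are never chosen in the scripted game.

\begin{lemma}\label{lem:script}
Alice wins the scripted game if and only if $\varphi$ is satisfiable.
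\end{lemma}

\begin{proof}
By Lemma~\ref{lem:block}(a), Bob has exactly one scripted move at each of his turns in stages $1,\ldots,k$.
By Lemma~\ref{lem:block}(b), Alice can therefore produce any patterns, and hence store any assignment.
In each of the three cases of the final stage, she wins exactly when she selects a true literal.
As Bob names the clause, she can win the final stage if and only if the stored assignment satisfies $\varphi$.
\end{proof}

A {\em scripted position} is a position reachable in this game, including one where the player to move has no scripted move.
For a player $P$ and an index $i$, let $\CT_{P,i}$ be the family of all sets $X\cap Y_i$, where $X$ is the set of chosen elements in a scripted position with $P$ to move.

These families can be computed in $2^{O(b+|K|)}$ time, with an absolute constant in the exponent.
Indeed, stages $1,\ldots,k$ do not constrain each other, and a play of the final stage depends on at most one block.
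It therefore suffices to try every index $i'$ and to search the positions in which all blocks other than $B_i$ and $B_{i'}$ follow one fixed chain from Lemma~\ref{lem:block}(b), with nothing erased.

\subsection{The Graph}

The graph $G$ consists of a vertex cover $C=U\cup Z$ and an independent set $I$.
The vertices of $Z$ are called {\em claims}.
Each claim has an {\em owner}, a {\em scope} $Y_i$, and a {\em condition} on subsets $S\subseteq Y_i$.
For each $i$, there are two copies of each of the following claims with scope $Y_i$.
\begin{itemize}
\item The {\em objection} $(P,i,t)$, for each player $P$ and each $t\in\{0,1,2,3\}$.
Its owner is $P$.
Its condition is that either $|S|\equiv t+1\pmod4$, or $|S|\equiv t\pmod4$ and $S\notin\CT_{P,i}$.
\item {\em Bob's $i$th threat}, owned by Bob, with condition $|S\cap B_i|\ge h$.
\item {\em Alice's $i$th threat}, owned by Alice, with condition $u_i'\notin S$.
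\end{itemize}
The edges inside $C$ are as follows.
The set $Z$ is a clique, $y$ is adjacent to $y'$ and to every $u_i'$, and $u_i$ is adjacent to both copies of Alice's $i$th threat.

The set $I$ contains two kinds of vertices.
\begin{itemize}
\item {\em Erasers.}
For each $i$ and each $A\subseteq B_i$, there are two erasers of $B_i$ whose neighborhood consists of $A$, $u_i'$, and both copies of Bob's $i$th threat.
\item {\em Auxiliary vertices.}
Each vertex of $C$ gets one pendant neighbor, and one isolated vertex is added if $|C|$ is odd.
In addition, for each claim $z$ with scope $Y_i$ and each $T\subseteq Y_i\cup\{z\}$, there are $m_{z,T}\in\{1,2\}$ vertices with neighborhood $T$.
\end{itemize}
Note that an auxiliary vertex is adjacent to at most one claim.
The multiplicities $m_{z,T}$ are given by the next lemma.

\begin{lemma}\label{lem:payoff}
One can compute the numbers $m_{z,T}$ in $2^{O(b+|K|)}$ time so that the following holds.
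Suppose that a claim with scope $Y_i$ is chosen, by either player, in a play of Node Kayles on $G$.
Let $S$ be the set of vertices of $Y_i$ chosen by the end of the play.
Then the owner of the claim wins if and only if $y\in S$ or $S$ satisfies the condition of the claim.
\end{lemma}

\begin{proof}
For $c\in C$, let $x_c\in\mathbb F_2$ indicate whether $c$ is chosen in the play.
A vertex of $I$ is eventually chosen if and only if none of its neighbors is.
Hence the parity of the number of moves is
\[
\sum_{c\in C}x_c+\sum_{v\in I}\ \prod_{c\in N(v)}(1+x_c),
\]
and Alice wins if and only if this value is $1$.
The erasers cancel in pairs.
The first sum, the pendant neighbors, and the possible isolated vertex together contribute $0$.

For a claim $z$ with scope $Y_i$, define a function $\pi_z$ of the variables indexed by $Y_i\cup\{z\}$ as follows.
It equals $1$ exactly when $x_z=1$ and the rule in the statement makes Alice the winner.
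The products $\prod_{c\in T}(1+x_c)$ with $T\subseteq Y_i\cup\{z\}$ form a basis of the space of all $\mathbb F_2$-valued functions of these variables.
Expand $\pi_z$ in this basis.
Set $m_{z,T}=1$ if the coefficient for $T$ is $1$, and $m_{z,T}=2$ otherwise.
The parity of the number of moves is then $\sum_{z\in Z}\pi_z$.
Since $Z$ is a clique, at most one claim is chosen, and the lemma follows.
\end{proof}

In any position, the player to move can {\em freeze} $Y_i$, that is, ensure that no further vertex of $Y_i$ is chosen.
To see this, let $T$ be the set of available vertices of $Y_i$.
If $T$ is empty, nothing needs to be done.
Otherwise, an auxiliary vertex with neighborhood $T$ is available, since all its neighbors are available, and the player chooses it.

We regard a scripted play as a play on $G$, where erasing $A\subseteq B_i$ means choosing an eraser for $A$.
Every scripted move is legal in $G$.
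Moreover, the following hold in every scripted position.
\begin{itemize}
\item The vertices $y$ and $y'$ and all objections are available.
\item The vertex $u_i'$ and Bob's $i$th threat are available exactly until an eraser of $B_i$ is chosen.
\item Alice's $i$th threat is available exactly until $u_i$ is chosen.
\end{itemize}
The next two lemmas show that the first player to leave the script loses.

\begin{lemma}\label{lem:false}
If a player $P$ chooses a claim in a scripted position, then the opponent $Q$ can force a win.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:payoff} throughout.
If $Q$ owns the claim, then $Q$ chooses $y$ and wins.
Suppose that $P$ owns it.
Let $Y_i$ be its scope, and let $S$ be the current set of chosen vertices of $Y_i$.
Note that $y\notin S$.

Suppose that the claim is an objection $(P,i,t)$.
By definition, $S\in\CT_{P,i}$.
If $|S|\not\equiv t+1\pmod4$, then $Q$ freezes $Y_i$ and wins.
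Otherwise, $Q$ chooses $y'$, which makes $y$ unavailable, and freezes $Y_i$ after the next move of $P$.
The final number of chosen vertices of $Y_i$ is congruent to $t+2$ or $t+3$ modulo $4$, so $Q$ wins.

Suppose that the claim is Bob's $i$th threat.
It was available with Bob to move, so fewer than $h$ cells of $B_i$ have been chosen.
Alice freezes $Y_i$ and wins.

Finally, suppose that the claim is Alice's $i$th threat.
It was available with Alice to move, so no eraser of $B_i$ has been chosen.
Bob chooses $u_i'$, which also makes $y$ unavailable, and wins.
\end{proof}

\begin{lemma}\label{lem:deviate}
Suppose that, in a scripted position, a player $Q$ chooses a vertex $v$ that is neither a claim nor a scripted move.
Then the opponent $P$ can force a win.
\end{lemma}

\begin{proof}
Suppose first that Alice was due to erase in $B_i$.
Every available eraser of $B_i$ is then a scripted move, so $v$ is not such an eraser.
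Hence a copy of Bob's $i$th threat is still available.
Its condition holds and cannot become false, so Bob wins by choosing it.

Suppose next that Bob was due to choose $u_i$.
As $v\ne u_i$, a copy of Alice's $i$th threat is still available.
The eraser has made $u_i'$ unavailable, so Alice wins by choosing this threat.

In the remaining cases, let $X$ and $X'$ be the sets of chosen vertices of $U$ before and after the move.
We will show that
\begin{equation}\label{eq:detect}
X'\cap Y_i\notin\CT_{P,i}\quad\text{for some } i.
\end{equation}
This suffices, for the following reason.
Let $t\equiv|X'\cap Y_i|\pmod4$.
A copy of the objection $(P,i,t)$ is still available, and $P$ chooses it.
The reply of $Q$ adds at most one chosen vertex to $Y_i$, and the condition holds whether or not it does.
Then $P$ freezes $Y_i$ and wins.

To prove (\ref{eq:detect}), we specify an index $i$ and suppose that $X''\cap Y_i=X'\cap Y_i$, where $X''$ is the set of chosen vertices of $U$ in a scripted position with $P$ to move.
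We derive that $v$ is a scripted move, which is a contradiction.

\medskip\noindent
{\em Case 1: $X$ is in stage $i$, with $t<h$ cells of $B_i$ chosen.}
We use this index $i$.
The set $X''$ contains $u_1,\ldots,u_{i-1}$, so it is not in an earlier stage.
In a later stage, it would contain $u_i$ and $h$ cells of $B_i$, which is at least two more elements of $Y_i$ than $X$ has.
Thus $X''$ is in stage $i$.
If it had exactly $t$ cells of $B_i$, then $Q$ would be to move there.
Hence $v\in B_i$ and $X'\cap B_i=X''\cap B_i\in\CF_{t+1}$, so $v$ is a scripted move.

\medskip\noindent
{\em Case 2: $X$ is in the final stage.}
If $X'$ contains exactly one of $e_j^0,e_j^1$ for every $j$ and exactly one of $f_1,\ldots,f_q$, then it names a literal, and we let $B_i$ be the block that stores its variable.
Otherwise, let $i=1$.

Since $X\cap K\subseteq X'\cap K=X''\cap K$, the position $X''$ is also in the final stage.
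If a literal has been selected in $X$, then the same literal has been selected in $X''$, and a literal selected in $X''$ is stored in $B_i$.
Thus all final-stage moves of both positions lie in $Y_i$.
Their numbers are $|X\cap Y_i|-h-k$ and $|X''\cap Y_i|-h-k$, respectively.
As different players are to move, $v\in Y_i$ and $X''$ has exactly one more final-stage move than $X$.

No cell has been chosen in the final stage of $X$, since the script for the selected literal ends with that move.
Each element of $K$ can be chosen at only one step of the script, so the final-stage moves of $X''$ are those of $X$ followed by one more.
If $v\in K$, this last move is $v$, and both positions have the same pattern in $B_i$.
Hence $v$ is a scripted move in $X$ as well.
If $v\in B_i$, the last move of $X''$ is the cell $c$ of the selected literal.
The patterns $S$ and $S''$ of $B_i$ in the two positions then satisfy $S\cup\{v\}=S''\cup\{c\}$.
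By Lemma~\ref{lem:block}(c), $S=S''$ and $v=c$, so again $v$ is a scripted move.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Node Kayles on $G$ cannot end in a scripted position, since $y$ is available there.
A player without a scripted move must therefore leave the script.
By Lemmas~\ref{lem:false} and~\ref{lem:deviate}, the winner of the scripted game also wins Node Kayles on $G$.
By Lemma~\ref{lem:script}, Alice wins on $G$ if and only if $\varphi$ is satisfiable.

For fixed $k$ and $q$, we have $|K|+|Z|=O(\log\nu)$.
By (\ref{eq:size}),
\[
\tau(G)\le|C|=\frac{\nu}{\log_23}+o(\nu).
\]
The number of vertices of $G$ and the time to construct it are $2^{O(b+|K|)}\le2^{c_0\nu/k+o(\nu)}$, where $c_0$ is an absolute constant.

Suppose that {\sc Node Kayles} can be solved in $O((3-\varepsilon)^{\tau(G)}n^c)$ time, where we may assume that $0<\varepsilon<1$ and $c\ge1$.
Let $\gamma=\log_3(3-\varepsilon)<1$.
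Then the satisfiability of $\varphi$ can be decided in $2^{(\gamma+cc_0/k+o(1))\nu}$ time.
Choose $k$ so that $\gamma+cc_0/k<1$.
This constant does not depend on $q$, and hence SETH fails.
\end{proof}

%=====================================================
\section{Concluding Remarks}

We have shown that $\kappa(G)\le n\cdot1.55^n$ and $\kappa(G)\le3n\cdot1.55^{\mw(G)}$, which lowers the base of the running time for {\sc Node Kayles} from $1.6031$ to $1.55$ for both parameters.
For the vertex cover number, we have shown that the base $3$ is optimal under SETH.

We do not expect $1.55$ to be the true growth rate of the number of K-sets.
The best lower bound known to us is $\Omega(3^{n/3})$, from \cite{BKT15}, so the rate lies between $1.4422$ and $1.55$.
It would be interesting to determine it.

The graphs in the proof of Theorem~\ref{thm:seth} have at most $2^{\delta|C|}$ vertices for an arbitrarily small constant $\delta>0$, but their size is still exponential in the size of the cover $C$.
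The theorem therefore leaves open whether the base $3$ can be lowered on graphs whose number of vertices is polynomial in the vertex cover number.

\end{document}
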